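# Adversarial Training without Worst-Case Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial training is a min-max problem whose inner maximization cannot be solved reliably. Its guarantees for neural networks therefore tend to assume an ideal adversary, or to cover only the attack used in training. In this paper, we show that for infinitely wide networks in the kernel regime, the min-max problem can be far easier than its own inner maximization. We give an algorithm that minimizes the true worst-case risk under a nominal risk constraint, to accuracy $\eta$, using $\mathrm{poly}(1/\eta)$ samples and gradient evaluations. These bounds hold in all sufficiently large input dimensions $d$ and do not depend on $d$. They apply at every depth, to every data distribution, and to arbitrary perturbation sets. For $\ell_2$ perturbations, the running time is linear in $d$. In contrast, for every $k$, no attack with $d^k$ gradient evaluations finds a near-worst-case perturbation of a sufficiently deep ReLU network. The explanation is a structure theorem: there is always a distribution over near-worst-case perturbations that acts on the parameters like isotropic noise around a center, and a few gradients suffice to locate that center.

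## 1 Introduction

Learning systems are increasingly used where their inputs may be manipulated, and adversarial training is the standard way to protect them [2]. It alternates between searching for a perturbation that maximizes the loss and taking a gradient step at that perturbation. The usual justification is Danskin's theorem, which requires the search to succeed. This requirement raises two difficulties.

First, the search is non-concave, and a failed search can make a vulnerable model look robust [3]. Existing theory mostly sets this problem aside. Convergence results for wide networks bound the loss under the attack used in training [4, 5], or assume an ideal adversary [6]. Optimal sample complexities are now known for VC classes, but the algorithms call a robust empirical risk minimizer [8, 9].

Second, it is unclear what could replace the search. Robey, Chamon, Pappas, Hassani, and Ribeiro [1] rewrite the inner maximum as an optimization over perturbation densities. They argue that worst-case perturbations are not essential, and they train on noisy samples. However, a nearly optimal density puts most of its mass on near-worst-case perturbations, so sampling from it is itself a successful attack. Their algorithm uses a much smoother density, for which no worst-case guarantee is given. It thus remains open whether robust learning can succeed where attacks must fail.

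**Contributions.** We answer this question affirmatively for infinitely wide networks in the kernel regime.

- We prove that, for any perturbation set, some distribution over near-worst-case perturbations has asymptotically the same mean features as isotropic noise around a center. Finding the center takes a dimension-free number of gradient evaluations (Theorem 3.3).
- We use this to solve the constrained robust learning problem of [1] with polynomially many samples and gradient evaluations and no attack oracle (Theorem 4.1). For $\ell_2$ perturbations, the algorithm runs in time linear in $d$ (Proposition 4.2).
- We show that, in the same model, the inner maximization can require more than $d^k$ gradient evaluations for any prescribed $k$ (Theorem 5.1).

## 2 Problem formulation

Inputs lie on the unit sphere $S\subset\mathbb R^d$, and examples $(x,y)$ are drawn from an unknown distribution $\mathcal D$. Each $x$ has a nonempty compact set $U(x)\subset S$ of perturbed inputs, on which we make no further assumption. For a network that normalizes its input, $U(x)$ is the radial projection of $x+\Delta$, where $\Delta$ is the set of allowed perturbations. An $\ell_2$ ball of radius $\varepsilon<1$ gives the cap
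$$U(x)=\{z\in S:\langle z,x\rangle\ge\sqrt{1-\varepsilon^2}\}.\tag{1}$$
The loss $\ell(\cdot,y):\mathbb R^K\to\mathbb R$ is convex and $1$-Lipschitz, with $|\ell(0,y)|\le1$. After rescaling, this includes the cross-entropy of the logits and the hinge loss.

**Wide networks.** In the kernel regime, an infinitely wide fully connected network is the sum of its random initialization and a term that is linear in the parameter displacement [10, 11]. We take this limit as our model:
$$f_\theta(z)=F(z)+g_\theta(z),\qquad g_\theta(z)=\big(\langle\theta_1,\psi(z)\rangle,\dots,\langle\theta_K,\psi(z)\rangle\big).$$
The coordinates of $F$ are independent centered Gaussian fields on $S$ with covariance $\xi(\langle z,z'\rangle)/d$. They are independent of the data. The features $\psi(z)=(\sqrt{\kappa_j}\,z^{\otimes j})_{j\ge0}$ are those of the tangent kernel $\kappa(t)=\sum_j\kappa_jt^j$, and they are defined on the whole unit ball. The parameters range over $\Theta=\{\theta:\sum_c\|\theta_c\|^2\le B^2\}$. We have divided the usual output by $\sqrt d$, which is the scale on which a perturbation of constant radius changes it.

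**Assumption 2.1.** *The kernels $\xi(t)=\sum_j\xi_jt^j$ and $\kappa$ have nonnegative coefficients, $\xi(1)=\kappa(1)=1$, and $\xi'$ is Hölder continuous on $[-1,1]$.*

For a ReLU network with $L$ hidden layers, $\xi=\xi^{(L)}$ is the $L$-fold composition of
$$t\mapsto\frac{\sqrt{1-t^2}+(\pi-\arccos t)\,t}{\pi}$$
(see [12]), and its derivative is $\tfrac12$-Hölder. Here $\kappa$ is the normalized neural tangent kernel if all layers are trained, and $\kappa=\xi^{(L)}$ if only the last layer is trained.

**The constrained problem.** Define
$$R_{\rm adv}(\theta)=\mathbb E_{\mathcal D}\max_{z\in U(x)}\ell(f_\theta(z),y),\qquad R_{\rm nom}(\theta)=\mathbb E_{\mathcal D}\,\ell(f_\theta(x),y).$$
Following [1], we consider
$$P^\star=\min_{\theta\in\Theta}\ R_{\rm adv}(\theta)\quad\text{subject to}\quad R_{\rm nom}(\theta)\le\rho.\tag{P-CON}$$
The minimum is taken after $F$ is drawn, so the competitor knows the entire network and all its adversarial examples. This knowledge matters. For instance, let $K=1$, $\xi(t)=\kappa(t)=t$, $U(x)=S$, $\ell(u,y)=u$, and $B=2$. Then some $\theta$ has zero robust risk with high probability, whereas any $\theta$ chosen independently of $F$ has robust risk at least $1-o(1)$.

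**Access to the network.** A *query* at $z\in S$ returns $F(z)$ and the spherical gradients of its coordinates. Since $g_\theta$ is known, this amounts to forward and backward passes through $f_\theta$. Learners and attackers know the kernels and may query adaptively. The *transcript* $\mathcal T$ consists of the data, random bits, and answers seen so far. Conditionally on $\mathcal T$, the field $F$ is Gaussian with a known law.

Throughout, $d\to\infty$ while the kernels, $K$, $B$, and the accuracy stay fixed. Terms written $o(1)$ are uniform in $\mathcal D$, $U$, and $\ell$. Constants $C$ depend only on $\xi$ unless stated otherwise. We take $U(\cdot)$ and all selections to be measurable.

## 3 Dual perturbation distributions

Let $\ell^*$ be the convex conjugate of $\ell$ in its first argument. The robust loss of an example is
$$\max_{\|a\|\le1}\Big[\max_{z\in U(x)}\langle a,f_\theta(z)\rangle-\ell^*(a,y)\Big].\tag{2}$$
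Fix a maximizing $a$ and write $X=\langle a,f_\theta\rangle$. Any distribution $\lambda$ over near-maximizers of $X$ yields an approximate subgradient $a\otimes\int\psi\,d\lambda$ of (2). Training therefore needs only the *mean features* of one such distribution. In this section, we compute them without finding any near-maximizer.

**Centers.** We begin with a notion that depends only on the law of a field, and so costs no queries.

**Definition 3.1.** *Let $Y$ be a continuous Gaussian field on a compact set $U\subset S$, with arbitrary mean. Let $\delta\in(0,1)$ and $\sigma=(\delta/8)^2$. A vector $m$ is a $\delta$-center of $Y$ if there is a random point $z\in U$, jointly distributed with $Y$, such that*
$$\mathbb E\,Y(z)\ge\mathbb E\max_UY-\delta,\qquad \mathbb E\,e^{\langle v,z-m\rangle}\le e^{\|v\|^2/(2\sigma d)}\quad\text{for all }v\in\mathbb R^d.\tag{3}$$

The second condition implies $\mathbb Ez=m$, and hence $\|m\|\le1$.

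**Lemma 3.2.** *If $\operatorname{Var}Y(z)\le1/d$ on $U$, then $Y$ has a $\delta$-center.*

**Locating a center by queries.** To *probe* a point $m$ of the unit ball, choose orthonormal vectors $u_1,\dots,u_J\perp m$ and query the $J$ points $m+\sqrt{1-\|m\|^2}\,u_l$. A probe changes the conditional law of the network, and therefore its centers. We repeat until the center stops moving.

> **Procedure CENTER$(X,U)$**, with parameters $\tau,\gamma\in(0,1)$, $J\in\mathbb N$, and $\delta=\tau\gamma^2/4$.
>
> Set $m_0=0$. For $i=0,1,\dots,\lceil3/\gamma^2\rceil$:
> 1. Probe $m_i$, and let $\mathcal T_i$ be the resulting transcript.
> 2. Let $m_{i+1}$ be a $\delta$-center of $X+\tau\langle m_i,\cdot\rangle$ on $U$, under its conditional law given $\mathcal T_i$.
> 3. If $\|m_{i+1}-m_i\|\le\gamma$, return $m_{i+1}$.
>
> If no round returns, return $0$.

**Theorem 3.3 (Noise can replace the worst case).** *Let Assumption 2.1 hold and let $\eta\in(0,1)$. There are parameters for which CENTER makes at most $(C/\eta)^C$ queries and has the following property. Suppose that $\theta\in\Theta$, a nonempty compact set $U\subset S$, and a vector $a$ with $\|a\|\le1$ have been chosen from a transcript whose number of queries is bounded independently of $d$. Let $X=\langle a,f_\theta\rangle$, and let $m$ be the output of CENTER$(X,U)$. Then there is a random probability measure $\lambda$ on $U$ such that*
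$$\mathbb E\Big[\max_UX-\int X\,d\lambda\Big]\le\eta+o(1),\qquad \mathbb E\Big\|\int\psi\,d\lambda-\psi(m)\Big\|^2=o(1).\tag{4}$$

Lemma 3.2 and Theorem 3.3 are proved in Appendix B. To interpret the theorem, put $q=\|m\|^2$ and draw $u,u'$ independently and uniformly from the unit vectors orthogonal to $m$. Then
$$\big\|\mathbb E_u\psi(m+\sqrt{1-q}\,u)-\psi(m)\big\|^2=\mathbb E\,\kappa\big(q+(1-q)\langle u,u'\rangle\big)-\kappa(q)=o(1).\tag{5}$$
Thus $\lambda$ and isotropic noise around $m$ give asymptotically the same parameter gradient, whatever the shape of $U$. The noisy points need not have a large loss, and they need not even belong to $U$.

The proof also shows that independent draws from $\lambda$ satisfy $\|z-z'\|^2=2(1-q)+o(1)$ in probability. If $q$ is close to one, the procedure has essentially found an attack. If $q$ stays away from one, the atoms of $\lambda$ vanish as $d$ grows. This is an asymptotic form of the non-atomicity proposed in [1].

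## 4 Solving the constrained problem

We now use these centers in projected stochastic gradient descent.

> **Algorithm 1: Centered noise training**
>
> 1. Draw $n$ examples, and let $\hat R(\theta)$ be the average of $\ell(g_\theta(x),y)$ over them. Set $\hat\Theta=\{\theta\in\Theta:\hat R(\theta)\le\rho+\eta/2\}$. If this set is empty, return $0$. Otherwise, let $\theta^1$ be the projection of $0$ onto it.
> 2. For $t=1,\dots,n$:
>    - Draw a fresh example $(x_t,y_t)$.
>    - Choose $a_t$ in the unit ball to maximize $\mathbb E\big[\max_{U(x_t)}\langle a,f_{\theta^t}\rangle\mid\mathcal T\big]-\ell^*(a,y_t)$.
>    - Compute $m_t=\text{CENTER}(\langle a_t,f_{\theta^t}\rangle,U(x_t))$.
>    - Sample $z_t=m_t+\sqrt{1-\|m_t\|^2}\,u_t$, where $u_t\perp m_t$ is a uniform unit vector.
>    - Set $\theta^{t+1}=\Pi_{\hat\Theta}\big[\theta^t-\tfrac{2B}{\sqrt n}\,a_t\otimes\psi(z_t)\big]$.
> 3. Return $\bar\theta=\frac1n\sum_{t=1}^n\theta^t$.

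**Theorem 4.1 (Robust learning without attacks).** *Let Assumption 2.1 hold and let $\eta\in(0,1)$. Run Algorithm 1 with $n=\lceil CK(1+B)^2\eta^{-4}\rceil$, and run CENTER at accuracy $\eta^2/8$. The algorithm uses $2n$ examples and at most $n(C/\eta)^C$ queries. There is $d_0=d_0(\xi,\kappa,K,B,\eta)$ such that the following holds for all $d\ge d_0$ and all $\mathcal D$, $U$, $\ell$, and $\rho$. With probability at least $1-\eta$, either (P-CON) is infeasible or*
$$R_{\rm adv}(\bar\theta)\le P^\star+\eta\qquad\text{and}\qquad R_{\rm nom}(\bar\theta)\le\rho+\eta.$$

The proof is in Appendix C. The risk $R_{\rm adv}$ contains the exact maximum, so the guarantee holds against an adversary with unlimited resources.

Like the method of [1], Algorithm 1 trains on noisy perturbations. There are two essential differences. The amount of noise is dictated by the center. Also, the weight $a_t$ comes from the predicted worst-case loss, which concentration makes accurate, and not from the loss at the sample.

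**Computation.** For a general perturbation set, the conditional expectations and centers may be expensive to compute, although they require no queries. For $\ell_2$ perturbations, symmetry reduces them to small explicit problems.

**Proposition 4.2.** *For the caps (1), the guarantee of Theorem 4.1 is attained by an implementation that, besides its queries and random draws, uses $O(d)$ real arithmetic operations and solves problems whose number and size do not depend on $d$. The implied constant depends on $\xi,\kappa,K,B$, and $\eta$.*

The implementation is given in Appendix D.

## 5 Separating training from attack

It remains to show that Algorithm 1 is not an efficient attack in disguise.

**Theorem 5.1.** *Let $K=1$ and $\xi=\kappa=\xi^{(L)}$, and let $U$ be a fixed cap of radius $\varepsilon$. There is a universal constant $C$ with the following property. If $k\ge1$ is an integer and*
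$$\log(L\varepsilon)\ge C\big(\log(k+1)+B^2\big),$$
*then the output $\hat z\in S$ of any procedure making at most $d^k$ queries satisfies, with probability $1-o(1)$,*
$$f_\theta(\hat z)\le\max_{z\in U}f_\theta(z)-\frac1L\qquad\text{for all }\theta\in\Theta.$$

The proof is in Appendix E. The bound is in the spirit of hardness results for spin glasses [18, 19]. We include it to make the separation self-contained, and we have not optimized its constants.

The theorem covers projected gradient ascent, Langevin sampling, and restarts. It also covers attacks on the trained network, provided the training queries are counted. For the logistic loss with label $-1$, the gap in output gives a gap in loss that does not depend on $d$.

Now take $\eta$ much smaller than this gap. Algorithm 1 solves (P-CON) to accuracy $\eta$ with $O(1)$ queries. Yet a single inner maximization cannot be solved to that accuracy with $d^k$ queries, either during training or afterwards.

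## 6 Conclusion

We have shown that robust learning in wide networks does not require finding worst-case perturbations. The component of a perturbation that is hard to find occurs in many nearly orthogonal versions, and averaging over them has the same effect on the parameters as noise.

Our results have three limitations. They concern the infinite-width kernel regime, in which the hard part of the attack comes from the random initialization, and they do not cover feature learning. The threshold $d_0$ and the constant in Proposition 4.2 are large. Finally, beyond $\ell_2$ perturbations we bound queries but not running time. An efficient implementation for $\ell_\infty$ perturbations remains open.

## A Preliminaries

Let $\varphi(z)=(\sqrt{\xi_j}\,z^{\otimes j})_{j\ge0}$, an element of $\mathcal E=\bigoplus_j(\mathbb R^d)^{\otimes j}$. Each coordinate of $F$ has the form $d^{-1/2}G(\varphi(z))$, where $G$ is a standard (isonormal) Gaussian process on $\mathcal E$. On the sphere, $\|\varphi(z)-\varphi(z')\|^2\le\xi'(1)\|z-z'\|^2$. We use three standard facts.

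**(A1) Conditioning.** Let $O$ be the span of the vectors $\varphi(z)$ and $\partial_v\varphi(z)$, over all queried points $z$ and all $v\perp z$. Given the transcript, each copy of $G$ is known on $O$, and the copies are independent and standard on $O^\perp$. This follows by induction, since each query is a fixed linear observation given the past.

**(A2) Concentration.** The supremum of a Gaussian field with arbitrary mean has variance at most the largest pointwise variance. This is the Gaussian Poincaré inequality.

**(A3) Chaining.** Let $N(z)=d^{-1/2}G(\Pi\varphi(z))$ for an orthogonal projection $\Pi$, and let $s\le1$. Dudley's inequality [26] and (A2) give
$$\mathbb E\sup_SN^2\le C,\qquad\mathbb E\sup_{\|z-z'\|\le s}|N(z)-N(z')|\le C\sqrt s.$$
They also give $\mathbb E\sup_A|N|\le C\sqrt s$ whenever $\|\Pi\varphi(z)\|\le s$ on $A\subset S$.

**Grading.** Let $V\subset\mathbb R^d$ be a subspace containing all queried points. Write $\mathcal E=\bigoplus_r\mathcal E_r$, where $\mathcal E_r$ consists of the tensors with exactly $r$ factors in $V^\perp$ and all others in $V$. Then $O\subset\mathcal E_0\oplus\mathcal E_1$.

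For $z=p+w$ with $p\in V$ and $w\perp V$, the components of $\varphi(z)$ in $\mathcal E_0$ and $\mathcal E_1$ are $\varphi(p)$ and $\partial_w\varphi(p)$. Moreover,
$$\langle\partial_w\varphi(p),\partial_{w'}\varphi(p')\rangle=\xi'(\langle p,p'\rangle)\,\langle w,w'\rangle.\tag{6}$$

Suppose that $m\in V$ has been probed at the points $z_1,\dots,z_J$. We have $\langle z_l,m\rangle=\langle z_l,z_{l'}\rangle=\|m\|^2$ for $l\ne l'$. Expanding the squares gives, for $w\perp V$ with $\|w\|\le1$,
$$\Big\|\varphi(m)-\frac1J\sum_l\varphi(z_l)\Big\|^2\le\frac1J,\qquad\Big\|\partial_w\varphi(m)-\frac1J\sum_l\partial_w\varphi(z_l)\Big\|^2\le\frac{\xi'(1)}J.\tag{7}$$
Both averages belong to $O$.

**Lemma A.1.** *For every probability measure $\nu_0$ on $S$ and every $\sigma>0$, there is a probability measure $\nu$, with mean $m$, such that $d\nu/d\nu_0\le e^{2\sigma d}$ and*
$$\int e^{\langle v,z-m\rangle}d\nu\le e^{\|v\|^2/(2\sigma d)}\quad\text{for all }v.$$

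*Proof.* Let $m$ maximize $\log\int e^{\sigma d\langle m,z\rangle}d\nu_0-\sigma d\|m\|^2/2$ over $\mathbb R^d$, and let $d\nu\propto e^{\sigma d\langle m,z\rangle}d\nu_0$. Comparing $m$ with $m+v/(\sigma d)$ gives the displayed inequality. That inequality forces $\nu$ to have mean $m$. Hence $\|m\|\le1$, which gives the density bound. ∎

## B Proofs of Lemma 3.2 and Theorem 3.3

### B.1 Proof of Lemma 3.2

Restrict $Y$ to a finite subset of $U$ on which the expected maximum is within $\delta/2$ of $\mathbb E\max_UY$. On this subset, write $Y=\mathbb EY+d^{-1/2}A\Gamma$, where $\Gamma$ is a standard Gaussian vector and the rows of $A$ have norm at most one. Let $z^*(\Gamma)$ be a maximizer, let $\nu_0$ be its law, and take $\nu$ from Lemma A.1.

Let $\tilde\Gamma$ have density $(d\nu/d\nu_0)(z^*(\cdot))$ with respect to the law of $\Gamma$. Then $z=z^*(\tilde\Gamma)$ has law $\nu$, and the relative entropy of $\tilde\Gamma$ with respect to $\Gamma$ is at most $2\sigma d$. Talagrand's inequality $W_2^2\le2\,\mathrm{KL}$ for the standard Gaussian measure [15] gives a coupling with $\mathbb E\|\tilde\Gamma-\Gamma\|^2\le4\sigma d$.

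The field $\tilde Y$ built from $\tilde\Gamma$ therefore satisfies $\mathbb E\max|\tilde Y-Y|\le2\sqrt\sigma$. Consequently,
$$\mathbb EY(z)\ge\mathbb E\max\tilde Y-2\sqrt\sigma\ge\mathbb E\max_UY-\delta/2-4\sqrt\sigma=\mathbb E\max_UY-\delta.\qquad∎$$

### B.2 Proof of Theorem 3.3

The proof has six steps. We first show that the procedure stops. We then split off the part of the network that the learner does not know, and represent the center by a Gibbs measure. Next, we show that a slight resampling of the unknown part decorrelates the Gibbs samples. Finally, we average over the resampling and verify the two bounds in (4).

Set $\tau=\eta/15$. The parameters $\gamma$ and $J$ are chosen in Step 2.

**Step 1: The procedure stops.** Define
$$M_i(v)=\mathbb E\big[\max_U(X+\tau\langle v,\cdot\rangle)\mid\mathcal T_i\big],\qquad\Psi_i(v)=M_i(v)-M_i(0)-\frac\tau2\|v\|^2.$$
Then $\Psi_0(m_0)=0$ and $\Psi_i\le\tau/2$. Evaluating the field at the random point that certifies the center $m_{i+1}$ gives
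$$M_i(m_{i+1})\ge M_i(m_i)-\delta+\tau\langle m_{i+1}-m_i,m_{i+1}\rangle.$$
Equivalently,
$$\Psi_i(m_{i+1})\ge\Psi_i(m_i)+\frac\tau2\|m_{i+1}-m_i\|^2-\delta.$$
Since $m_{i+1}$ is determined by $\mathcal T_i$, facts (A1) and (A2) show that $\Psi_{i+1}(m_{i+1})-\Psi_i(m_{i+1})$ has $L^2$ norm at most $2/\sqrt d$.

Each round that does not return thus increases $\Psi_i(m_i)$ by at least $\tau\gamma^2/4$, up to an error that vanishes in probability. Hence some round returns with probability $1-o(1)$. On the complementary event, choose $\lambda$ arbitrarily. This contributes $o(1)$ to (4), because $\sup|X|$ is bounded in $L^2$.

From now on, we condition on the transcript $\mathcal T_i$ of the returning round and write $m=m_{i+1}$. By (3), there is a coupling of $X$ with a point $z\in U$ such that
$$\mathbb EX(z)\ge\mathbb E\max_UX-2\tau-\delta\ge\mathbb E\max_UX-\eta/5.\tag{8}$$
Let $\nu$ be the law of $z$.

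**Step 2: Splitting the field.** Let $V$ be the span of $m_i$, $m$, and all queried points. Its dimension is bounded independently of $d$. Write $z=p+w$ as in Appendix A, and set $\omega(z,z')=\langle w,w'\rangle$. The sub-Gaussian bound in (3) gives
$$\int\|p-m\|^2d\nu\le\frac{\dim V}{\sigma d},\qquad\iint e^{\sigma d\,\omega^2/4}\,d\nu\,d\nu\le\sqrt2.\tag{9}$$
For the second inequality, note that $\omega=\langle z-m,w'\rangle$ is sub-Gaussian with variance parameter $1/(\sigma d)$ for each fixed $z'$.

Fix an integer $D$. Let $\mathcal E_*$ consist of the tensors of order at most $D$ that have at least two factors in $V^\perp$. This space is orthogonal to $O$. By (A1),
$$X=\mathbb EX+Z+N,$$
where $Z$ and $N$ are the independent centered fields arising from $\mathcal E_*$ and from $(O\oplus\mathcal E_*)^\perp$, respectively.

Let $\xi_{\le D}$ be the truncation of $\xi$ at degree $D$, and put $b=\langle p,p'\rangle$. By Taylor's theorem,
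$$d\,|\mathbb EZ(z)Z(z')|\le\big|\xi_{\le D}(b+\omega)-\xi_{\le D}(b)-\xi'_{\le D}(b)\,\omega\big|\le C_D\,\omega^2,\tag{10}$$
where $C_D=1+\xi''_{\le D}(1)$.

Next, let $A=\{z\in S:\|p-m\|\le\gamma\}$. By (9), $\nu(A^c)=o(1)$. On $A$ we have $\|p-m_i\|\le2\gamma$, and $m_i$ has been probed. Let $c_0\le1$ be a Hölder exponent of $\xi'$. From (6) and (7),
$$\operatorname{dist}(\varphi(z),O\oplus\mathcal E_*)\le C\big(\gamma^{c_0/2}+J^{-1/2}+D^{-1/2}\big)\qquad(z\in A).$$
The three terms account for replacing $p$ by $m_i$, for the probe, and for the orders above $D$. By (A3), we can choose $1/\gamma$, $J$, and $D$, each at most $(C/\eta)^C$, so that
$$\mathbb E\sup_A|N|\le\eta/10.\tag{11}$$
This fixes the number of queries. The remaining parameters appear only in the analysis.

**Step 3: A Gibbs measure with average $\nu$.** Partition $S$ into at most $(5/r)^d$ Borel cells of diameter at most $r\le1$, and discard the $\nu$-null cells. For a cell $c$, let $\nu_c=\nu(\cdot\mid c)$ and $X(c)=\int X\,d\nu_c$. Define
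$$\Omega=\mathbb E\sup_{\|z-z'\|\le r}|X(z)-X(z')|,$$
which is a function of the transcript. By (A3), applied to the coordinates of $F$, and by the uniform continuity of $\kappa$, we can fix $r$ independently of $d$ so that $\Omega$ has unconditional mean at most $\eta/5$. Set $\beta=5\log(5/r)/\eta$.

Consider the convex function
$$\Lambda(u)=\mathbb E\log\sum_ce^{\beta dX(c)+u_c}-\sum_c\nu(c)u_c.$$
It is unchanged when a constant is added to $u$. Up to an additive constant, it is at least $\max_cu_c-\sum_c\nu(c)u_c$. It therefore has a minimizer $u$. Define
$$\mu_X(c)\propto e^{\beta dX(c)+u_c},$$
and identify $\mu_X$ with the measure $\sum_c\mu_X(c)\nu_c$ on $U$. The first-order condition for $u$ reads
$$\mathbb E\mu_X=\nu.\tag{12}$$

We now bound $\Lambda(u)$ in two ways. Keeping only the cell of the point $z$ from (8) gives $\Lambda(u)\ge\beta d\,(\mathbb EX(z)-\Omega)$. On the other hand, (12) shows that $\Lambda(u)$ equals $\beta d\,\mathbb E\int X\,d\mu_X$ plus the expected entropy of the cell weights. This entropy is at most $d\log(5/r)$. Hence
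$$\mathbb E\int X\,d\mu_X\ge\mathbb E\max_UX-2\eta/5-\Omega.\tag{13}$$

**Step 4: Resampling decorrelates the samples.** For $t\in[0,1]$, let $X^1$ and $X^2$ be copies of $X$ whose $N$-parts are independent and whose $Z$-parts are jointly Gaussian with correlation $t$. Define
$$h(t)=\mathbb E\iint\omega^2\,d\mu_{X^1}\,d\mu_{X^2}.$$
We claim that $h(t)=o(1)$ for each fixed $t<1$. The argument adapts Chatterjee's proof of disorder chaos [13], which builds on an interpolation of Latała (see [14]).

Let $Q(c,c')=\iint\omega^2\,d\nu_c\,d\nu_{c'}$. For $s>0$, put
$$\Phi(t,s)=\mathbb E\log\sum_{c,c'}\mu_{X^1}(c)\,\mu_{X^2}(c')\,e^{sdQ(c,c')}.$$
At $t=0$ the two copies are independent. Jensen's inequality, (12), and (9) then give $\Phi(0,\sigma/4)\le\log\sqrt2$.

Let $\pi$ be the probability measure on pairs of cells that is proportional to the summand, and let $\pi_1,\pi_2$ be its marginals. The expected logarithms of the normalizers of $\mu_{X^1}$ and $\mu_{X^2}$ do not depend on $t$. Gaussian integration by parts therefore gives
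$$\partial_t\Phi=\beta^2d^2\sum_{c,c'}\mathbb E[Z(c)Z(c')]\;\mathbb E\big[\pi(c,c')-\pi_1(c)\pi_2(c')\big].$$
Also, $\partial_s\Phi=d\,\mathbb E\int Q\,d\pi$.

By the Gibbs variational principle, $\pi$ maximizes $sd\int Q\,d\pi-\mathrm{KL}(\pi\,\|\,\mu_{X^1}\otimes\mu_{X^2})$. Replacing $\pi$ by $\pi_1\otimes\pi_2$ does not increase the relative entropy. It follows that
$$\int Q\,d(\pi_1\otimes\pi_2)\le\int Q\,d\pi.$$
Averaging (10) over cells gives $d\,|\mathbb EZ(c)Z(c')|\le C_DQ(c,c')$. Combining the last two inequalities, we obtain
$$\partial_t\Phi\le2C_D\beta^2\,\partial_s\Phi.$$

Thus $\Phi$ is nonincreasing along the line $s=\sigma/4-2C_D\beta^2t$. At $t_0=\sigma/(16C_D\beta^2)<1$, this line has $s=\sigma/8$. Jensen's inequality gives $\Phi(t,s)\ge sd\,h(t)$, so
$$h(t_0)\le\frac3{\sigma d}.$$

To reach larger $t$, let $\Sigma(Z)=\mathbb E[\int ww^\top d\mu_X\mid Z]$. Then $h(t)=\mathbb E\langle\Sigma(Z^1),\Sigma(Z^2)\rangle$. Expanding $\Sigma$ in Hermite polynomials shows that $h(t)=\sum_jh_jt^j$, where $h_j\ge0$ and $\sum_jh_j\le1$. By Hölder's inequality,
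$$h(t_0^\alpha)\le h(t_0)^\alpha\le\Big(\frac3{\sigma d}\Big)^\alpha\qquad(0<\alpha\le1).$$
Since $h$ is nondecreasing, the claim follows, uniformly over transcripts.

**Step 5: The distribution $\lambda$.** Let $Z'$ and $N'$ be independent copies of $Z$ and $N$. Define
$$X'=\mathbb EX+\sqrt t\,Z+\sqrt{1-t}\,Z'+N',\qquad\lambda=\mathbb E[\mu_{X'}\mid Z].$$
The field $X'$ has the same law as $X$, and $\mathbb E\int X\,d\lambda=\mathbb E\int X\,d\mu_{X'}$.

The difference $X-X'$ is the sum of $N-N'$ and a field distributed as $\sqrt{2-2\sqrt t}\,Z$. By (A3), we can fix $t<1$ so that the latter has expected supremum norm at most $\eta/5$. For the former, (11), (12), (A3), and the Cauchy–Schwarz inequality give
$$\mathbb E\int(|N|+|N'|)\,d\mu_{X'}\le\eta/5+C\sqrt{\nu(A^c)}=\eta/5+o(1).$$
Applying (13) to $X'$, we obtain
$$\mathbb E\int X\,d\lambda\ge\mathbb E\max_UX-4\eta/5-\Omega-o(1).$$
Averaging over the transcript proves the first bound in (4).

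**Step 6: The mean features.** Given $Z$, draw $z$ and $z'$ independently from $\lambda$. Each has unconditional law $\nu$. They can be realized as Gibbs samples from two independent resamplings, whose $Z$-parts have correlation $t$. Hence $\mathbb E\,\omega(z,z')^2=h(t)=o(1)$.

Together with (9), this shows that $\langle z,z'\rangle$ and $\langle z,m\rangle$ both equal $\|m\|^2+o(1)$ in probability. Since $\kappa$ is bounded and uniformly continuous,
$$\mathbb E\Big\|\int\psi\,d\lambda-\psi(m)\Big\|^2=\mathbb E\kappa(\langle z,z'\rangle)-2\,\mathbb E\kappa(\langle z,m\rangle)+\kappa(\|m\|^2)=o(1).\qquad∎$$

## C Proof of Theorem 4.1

The sample and query counts follow from the description of the algorithm and Theorem 3.3. In particular, the total number of queries is independent of $d$, so Theorem 3.3 applies in every iteration.

**Step 1: Feasibility.** For each $x$, we have $\mathbb E\|F(x)\|\le\sqrt{K/d}$. Symmetrization and the vector contraction inequality [25] give
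$$\mathbb E\sup_{\theta\in\Theta}|\hat R(\theta)-R_{\rm nom}(\theta)|\le C(1+B)\sqrt{K/n}+\sqrt{K/d}.$$
This is at most $\eta^2/4$ for our choice of $n$ and for large $d$. By Markov's inequality, the supremum is at most $\eta/2$ with probability at least $1-\eta/2$. On this event, $\hat\Theta$ contains every feasible point of (P-CON), and every point of $\hat\Theta$ has nominal risk at most $\rho+\eta$. If (P-CON) is feasible, then $\bar\theta\in\hat\Theta$ by convexity.

**Step 2: Approximate subgradients.** Let $r_t(\theta)$ be the robust loss on $(x_t,y_t)$, and let $M(a)=\max_{U(x_t)}\langle a,f_{\theta^t}\rangle$. Let $\mathcal T$ be the transcript from which $a_t$ is chosen. For fixed $a$, (A2) shows that $M(a)-\mathbb E[M(a)\mid\mathcal T]$ tends to zero in $L^2$.

The function $M$ is Lipschitz with constant $B+\sup\|F\|$, whose mean is bounded. A finite net of the unit ball of $\mathbb R^K$ therefore gives
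$$\mathbb E\sup_{\|a\|\le1}\big|M(a)-\mathbb E[M(a)\mid\mathcal T]\big|=o(1).$$
By (2), $M(a_t)-\ell^*(a_t,y_t)$ is within $o(1)$ of $r_t(\theta^t)$ in $L^1$.

Let $\lambda_t$ be the measure given by Theorem 3.3. For every $\theta\in\Theta$, (2) gives
$$r_t(\theta)\ge\int\langle a_t,f_{\theta^t}\rangle\,d\lambda_t-\ell^*(a_t,y_t)+\Big\langle a_t\otimes\int\psi\,d\lambda_t,\ \theta-\theta^t\Big\rangle.$$
By (4), there is a random $e_t\ge0$ with $\mathbb Ee_t\le\eta^2/8+o(1)$ such that
$$r_t(\theta)\ge r_t(\theta^t)+\langle a_t\otimes\psi(m_t),\theta-\theta^t\rangle-e_t\qquad\text{for all }\theta\in\Theta.\tag{14}$$
Because (14) holds for all $\theta$ simultaneously, it applies to a competitor that depends on $F$.

**Step 3: Optimality.** Let $\theta^\star=\theta^\star(F)$ solve (P-CON), with $\theta^\star=0$ if the problem is infeasible. A solution exists in the feasible case by weak compactness. When $\theta^\star\in\hat\Theta$, the regret bound for projected gradient descent [24] gives
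$$\sum_t\langle a_t\otimes\psi(z_t),\theta^t-\theta^\star\rangle\le2B\sqrt n.$$
Combining this with (14) and the convexity of $R_{\rm adv}$, we get
$$R_{\rm adv}(\bar\theta)-R_{\rm adv}(\theta^\star)\le\frac{2B}{\sqrt n}+\frac1n\sum_te_t+\Big|\frac1n\sum_t(A_t+A'_t)\Big|,\tag{15}$$
where
$$A_t=R_{\rm adv}(\theta^t)-R_{\rm adv}(\theta^\star)-r_t(\theta^t)+r_t(\theta^\star),$$
$$A_t'=\langle a_t\otimes(\psi(m_t)-\psi(z_t)),\ \theta^t-\theta^\star\rangle.$$

Both terms are bounded by $4B$. Given $F$, the $A_t$ are martingale differences. By (5), so are the $A'_t$, up to a uniform $o(1)$ error. The right side of (15) therefore has mean at most
$$CB/\sqrt n+\eta^2/8+o(1)\le\eta^2/2.$$
It is nonnegative, so it exceeds $\eta$ with probability at most $\eta/2$. A union bound with Step 1 completes the proof. ∎

## D Proof of Proposition 4.2

We use the ground state formula of Chen and Sen [16, Theorem 1], in the form of [17, Theorem 2.1]. Let $\zeta$ be a polynomial with nonnegative coefficients and $\zeta(0)=0$. The expected maximum of a centered Gaussian field on $S$ with covariance $\zeta(\langle z,z'\rangle)/d$ converges to
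$$\mathrm{GS}(\zeta)=\inf_w\ \frac12\Big[\zeta'(0)w(0)+\int_0^1\Big(\zeta''(t)w(t)+\frac1{w(t)}\Big)dt\Big].$$
The infimum is over positive, nonincreasing, concave functions $w$.

Couple two such fields through the same Gaussian tensors and apply the Sudakov–Fernique inequality to their difference. Their expected maxima then differ by at most $(\sum_jj|\zeta_j-\tilde\zeta_j|)^{1/2}$. Hence GS extends to power series with $\zeta'(1)<\infty$. The convergence is uniform on sets that are compact in the norm $\sum_jj|\zeta_j|$.

**Step 1: Reduction to slices.** Projection onto $\hat\Theta$ preserves any subspace spanned by features that include those of the constraint sample. Thus each coordinate of $\theta^t$ is a combination of the features of that sample and of the earlier points $z_s$.

Let $V$ be the span of the queried points. Let $W$ be spanned by $V$, the returned gradients, the points representing $\theta^t$, the input $x_t$, and the current center $m_i$. The dimension of $W$ is bounded independently of $d$. The cap is a union of slices $S_p=\{z\in S:\Pi_Wz=p\}$.

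The space $O$ splits as $(O\cap\mathcal E_0)\oplus(O\cap\mathcal E_1)$. The first summand has bounded dimension. By (6), regression on the second is scalar kernel regression with kernel $\xi'$, applied to the components of the gradients in $V^\perp$. Consequently, the conditional mean of $Y=X+\tau\langle m_i,\cdot\rangle$ is a function $b(p)$ that can be computed from Gram matrices of bounded size.

On $S_p$, write $z=p+\sqrt{1-q}\,u$ with $q=\|p\|^2$. Up to an additive constant, the conditional covariance of $Y$ is $\|a\|^2\zeta_p(\langle u,u'\rangle)/d$, where
$$\zeta_p(t)=\xi(q+(1-q)t)-\xi(q)-c_p(1-q)t,\qquad c_p=v^\top\Gamma^+v\in[0,\xi'(q)].$$
Here $v_l=\xi'(\langle p,z_l\rangle)$ and $\Gamma_{ll'}=\xi'(\langle z_l,z_{l'}\rangle)$, with indices ranging over the queries.

The coefficients of $\zeta_p$ are nonnegative and continuous in $(q,c_p)$, and so is $\zeta_p'(1)$. By Scheffé's lemma, these series lie in a fixed compact set. A finite table, independent of $d$, therefore gives $\mathrm{GS}(\zeta_p)$ to any fixed accuracy.

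**Step 2: Values and centers.** Nearby values of $p$ give slices that are close in Hausdorff distance. By (A2), (A3), and a finite net, the maxima of $Y-b(p)$ over the slices concentrate uniformly in $p$. It follows that
$$\mathbb E\big[\max_{U(x_t)}Y\mid\mathcal T\big]=\max_p\big[b(p)+\|a\|\,\mathrm{GS}(\zeta_p)\big]+o(1).\tag{16}$$
The maximum is over $p\in W$ with $\|p\|\le1$ and $\langle p,x_t\rangle\ge\sqrt{1-\varepsilon^2}$.

Suppose that $p$ attains this maximum within $\delta/2$. The conditional law of $Y$ is invariant under rotations of $W^\perp$. With ties broken symmetrically, the maximizer of $Y$ on $S_p$ is therefore uniform on $S_p$. It is sub-Gaussian around $p$ with variance parameter $1/(d-\dim W)$. Thus $p$ is a $\delta$-center for all large $d$.

**Step 3: Cost.** For any unit vector $u\perp W$, the value $b(p)$ is the conditional mean of $Y(p+\sqrt{1-q}\,u)$. By Jensen's inequality, (A2), (A3), and the continuity of $\kappa$, a grid with mesh independent of $d$ solves (16) to the required accuracy with probability $1-o(1)$. The exceptional event adds only $o(1)$ to (4).

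The same calculation with $\tau=0$ selects $a_t$ to accuracy $\eta^2/16$. This adds at most $\eta^2/16+o(1)$ to $\mathbb Ee_t$, which the bound on (15) accommodates. Projection onto $\hat\Theta$ is a convex problem of bounded dimension. All remaining work consists of a bounded number of inner products and linear combinations in $\mathbb R^d$. ∎

## E Proof of Theorem 5.1

In this appendix, $c$ and $C$ are universal constants. We bound the attack separately on each dyadic block of degrees and then sum over the blocks.

### E.1 A single block

Fix integers $P,k\ge1$. Let $\chi(z)=(\sqrt{b_j}\,z^{\otimes j})_{P\le j<2P}$, where $b_j\ge0$ and $\sum_jb_j=1$. On $S$, we have $\|\chi(z)-\chi(z')\|\le\sqrt{2P}\,\|z-z'\|$.

**Lemma E.1.** *Fix $\alpha\in(0,1]$, and let $d$ be sufficiently large. For every subspace $O$ of dimension at most $d^k$, the set $\{z\in S:\|\Pi_O\chi(z)\|^2\ge\alpha\}$ can be covered by $\exp(Cd\log(2k/\alpha))$ balls of radius $\sqrt{\alpha/(2P)}$ centered on $S$.*

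*Proof.* Put $R^2=20k/(\alpha P)$. It suffices to show that every $R$-separated subset has fewer than $e^d$ points. The set is then covered by $e^d$ balls of radius $R$, and the volumetric bound refines this cover as required.

Suppose that some $R$-separated subset has at least $e^d$ points. Apply Lemma A.1, with $\sigma=1/4$, to its uniform measure. The resulting measure $\nu$ has atoms of mass at most $e^{-d/2}$, and $v=z-m$ is sub-Gaussian with variance parameter $4/d$. For independent $z,z'\sim\nu$,
$$s:=1-\|m\|^2=\tfrac12\mathbb E\|z-z'\|^2\ge\frac{8k}{\alpha P}.$$

Expand $z^{\otimes j}=\sum_{I\subset[j]}T_I$, where $T_I$ has $v$ in the positions of $I$ and $m$ elsewhere. If $|I|>k$, then
$$\mathbb E\|\Pi_OT_I\|^2\le\sqrt{\dim O}\ \|\mathbb E\,T_IT_I^\top\|_{\rm HS}\le d^{k/2}\big(\mathbb E\langle v,v'\rangle^{2|I|}\big)^{1/2}=O\big(d^{(k-|I|)/2}\big)=o(1).$$

For the remaining terms, note that $\langle m,v\rangle\to0$ in probability and that $\|v\|^2=s-2\langle m,v\rangle$. The cross terms therefore vanish in the limit. By Chebyshev's inequality,
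$$\mathbb E\Big\|\sum_{|I|\le k}T_I\Big\|^2=\Pr[\mathrm{Bin}(j,s)\le k]+o(1)\le\frac4{Ps}+o(1)\le\frac\alpha2+o(1).$$
Hence $\mathbb E\|\Pi_O\chi(z)\|^2\le\alpha/2+o(1)$, which is a contradiction. ∎

**Lemma E.2.** *Let $\hat z\in S$ be computed from fewer than $d^k$ adaptive linear measurements of $G$. Then $G(\chi(\hat z))\le C\sqrt{d\log(2k)}$ with probability $1-o(1)$.*

*Proof.* Append the measurement $\chi(\hat z)$, and orthonormalize the measurement vectors to obtain $o_1,o_2,\dots$. Each $o_i$ is determined by the past, and $G(o_i)$ is standard normal given the past. Define
$$N_{s,t}(z)=\sum_{i=s}^tG(o_i)\langle o_i,\chi(z)\rangle,\qquad v_t(z)=\sum_{i\le t}\langle o_i,\chi(z)\rangle^2\le1.$$
The sum over all measurements, evaluated at $\hat z$, equals $G(\chi(\hat z))$.

Let $\alpha_n=4^{-n}$, and fix $n_0$ with $\alpha_{n_0}\le1/P$. For each $z$, split the times into intervals. The interval of level $n<n_0$ is where $\alpha_{n+1}<v_t(z)\le\alpha_n$. The interval of level $n_0$ is where $v_t(z)\le\alpha_{n_0}$.

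For each $s$ and each $n<n_0$, take the cover of Lemma E.1 with $\alpha=\alpha_{n+1}$ and $O=\operatorname{span}(o_1,\dots,o_s)$. This cover is determined before $G(o_s)$ is revealed. At level $n_0$, the whole sphere has a cover satisfying the same bound.

Suppose that $[s,t]$ is the level-$n$ interval of $z$. Then $z$ lies in a ball of the corresponding cover, with center $z_0$ say, and the quadratic variation of $N_{s,t}(z_0)$ is at most $4\alpha_n$. For fixed $s$, $t$, and $z_0$, two bounds hold conditionally on the past at time $s$:

- By the exponential martingale inequality, the probability that $N_{s,t}(z_0)\ge x$ while its quadratic variation is at most $4\alpha_n$ is at most $e^{-x^2/(8\alpha_n)}$.
- The increments of $N_{s,t}$ are sub-Gaussian with parameter $\|\chi(z)-\chi(z')\|$. By Dudley's tail bound [26], its oscillation on the ball exceeds $C\sqrt{\alpha_n}(\sqrt d+x)$ with probability at most $2e^{-x^2}$.

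Take a union bound over the balls, the levels, and the at most $d^{2k}$ pairs $(s,t)$. With probability $1-o(1)$, the level-$n$ interval of every $z$ contributes at most $C\sqrt{\alpha_nd\log(2k/\alpha_{n+1})}$. Summing over $n$ proves the lemma. ∎

### E.2 The ReLU kernel

One layer maps an angle $\vartheta\in(0,\pi]$ to an angle $T(\vartheta)\in(0,\vartheta)$, where
$$\cos T(\vartheta)=\cos\vartheta+\frac{\sin\vartheta-\vartheta\cos\vartheta}\pi,\qquad T(\vartheta)=\vartheta-\frac{\vartheta^2}{3\pi}+O(\vartheta^3).$$
It follows that $c\le1/T(\vartheta)-1/\vartheta\le C$ and that $1-\vartheta/\pi\le(T(\vartheta)/\vartheta)^3e^{C\vartheta^2}$.

By the first inequality, the iterates $\vartheta_l=T^{\circ l}(\vartheta)$ are comparable to $\vartheta/(1+l\vartheta)$. In particular, $\sum_l\vartheta_l^2\le C$. For points $z,z'$ at angle $\vartheta$, we obtain
$$\|\varphi(z)-\varphi(z')\|\asymp\frac\vartheta{1+L\vartheta},\qquad\xi'(\cos\vartheta)=\prod_{l<L}\Big(1-\frac{\vartheta_l}\pi\Big)\le\frac C{(1+L\vartheta)^3}.\tag{17}$$

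### E.3 Completing the proof

For $P=1,2,4,\dots$, let $s_P^2=\sum_{P\le j<2P}\xi_j$. Since $\xi'(1-\frac1{2P})\ge Ps_P^2/4$, the second estimate in (17) gives
$$s_P\le CP^{-1/2}\big(1+L/\sqrt P\big)^{-3/2},\qquad\text{and hence}\qquad\sum_Ps_P\le\frac CL.$$

The degree-zero part of $F$ is $o(1)$ in probability. By the Sudakov–Fernique inequality and (A2), the blocks beyond a sufficiently large fixed cutoff together contribute at most $1/L$ everywhere, with probability $1-o(1)$.

For each remaining block, reveal all the other blocks to the attacker. Its queries then amount to at most $d^{k+1}$ linear measurements of that block. Applying Lemma E.2 with $k+2$ in place of $k$ and summing over the blocks gives, with probability $1-o(1)$,
$$F(\hat z)\le\frac{C\sqrt{\log(k+1)}}L.$$

The cap contains at least $(L\varepsilon)^{d-1}$ points at mutual distance at least $1/L$. To see this, lift a maximal packing of the radius-$\varepsilon$ ball in $x^\perp$. Sudakov's minoration [26], (17), and (A2) then give, with probability $1-o(1)$,
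$$\max_UF\ge\frac{c\sqrt{\log(L\varepsilon)}}L.$$

Finally, $\psi=\varphi$, so by (17) every $g_\theta$ oscillates by at most $CB/L$ on $S$. Therefore, simultaneously for all $\theta\in\Theta$,
$$\max_Uf_\theta-f_\theta(\hat z)\ge\frac{c\sqrt{\log(L\varepsilon)}-C\sqrt{\log(k+1)}-CB}L\ge\frac1L.\qquad∎$$

## F Further related work

**Provable robust learning.** Several approaches avoid an ideal adversary by making the inner problem tractable. Sinha, Namkoong, and Duchi [7] use a penalty large enough to make it concave. Awasthi, Dutta, and Vijayaraghavan [28] use semidefinite relaxations for quadratic threshold functions, at a loss in radius. Lange, Marcussen, and Vasilyan [29] combine polynomial regression with a provably secure form of adversarial training. In our setting, the radius and the objective are unchanged, and the inner problem remains provably hard. For random networks, a gradient step is known to change the sign of the output [27], which is a weaker goal than maximizing the loss.

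**Multiple valleys in Gaussian landscapes.** Many nearly orthogonal near-maximizers are known to exist for spin glasses without external field on the cube and the sphere [13, 16, 17, 22], and for superconcentrated Gaussian fields [21]. The geometry of near-maximizers around an interior point is central to the work of Subag [20] and of Huang and Sellke [17], which are the closest precedents for Theorem 3.3. That theorem adds two things: it applies to an arbitrary subset of the sphere, and it locates the interior point with a dimension-free number of gradients.

Among our tools, Lemma A.1 is related to low-entropy decompositions of measures [23]. The weights in Step 3 of Appendix B.2 are the dual potentials of entropic optimal transport. They supply the sub-Gaussian average law that symmetry supplies in Chatterjee's argument [13].
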